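# Minimax Flow over Acyclic Networks: Quasi-Polynomial Limits for Linear Time-Invariant Consensus Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coraggio, Jafarpour, Bullo and di Bernardo proved that the minimax flow problem on a tree is solved when the suppliers agree on their maximum downstream flows. We ask how fast this agreement can be restored, after a small disturbance, by a discrete-time linear time-invariant protocol that feeds back differences of these quantities. We assume that supply limits are inactive and that the agreement is nondegenerate. For $n$ suppliers and capacities in $[1,n^\gamma]$, with $\gamma>0$ fixed, the best time constant that one protocol can guarantee on all trees is $n^{\Theta(\log n)}$, even with unlimited memory and communication. For protocols that treat all suppliers alike, and capacities in any range $[1,\kappa]$, the best time constant is $(\kappa\sqrt n)^{(1/2+o(1))\ln n}$. The least number of states per supplier with which such a protocol converges exponentially is $\Theta(\ln n\,\ln(n\kappa))$. For $\kappa=1$, the last two lower bounds hold on one known tree of maximum degree three, in which only the loads are uncertain.

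## 1 Introduction

#### *Problem description and motivation*

In the minimax flow problem, suppliers must meet a given demand while making the largest ratio of flow to capacity as small as possible. With complete data, this is a linear program [2]. For trees, Coraggio, Jafarpour, Bullo and di Bernardo [1] reduced it to a consensus problem. Each supplier measures one number, its *maximum downstream flow* (MDF), and the dispatch is optimal if these numbers coincide. They proposed, as a heuristic, that each supplier integrate the deviation of its MDF from the average.

This law needs no model of the network. One may hope to make it provably fast by choosing better weights, changing the communication graph, or adding memory. We determine how much such changes can achieve.

The obstruction is a chain of bottlenecks. If the feedback has phase $\theta$, a chain can reverse the sign of a signal while attenuating it only by a factor of about $e^{-\pi/\theta}$. A large group of suppliers at the end of the chain makes up for this loss unless $\theta\lesssim\pi/\ln n$. With so little phase available, the gain must vary very slowly with frequency, which forces very slow closed-loop modes.

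#### *Literature on limits of consensus protocols*

Olshevsky and Tsitsiklis [3] proved that smooth memoryless averaging on a line takes $\Omega(n^2)$ steps. Yi, Chai and Zhang [4] showed that one memory tap gives the best worst-case rate when the nonzero Laplacian eigenvalues range over an interval. Tegling, Bamieh and Sandberg [5] proved that fixed-gain consensus among agents of order at least three loses stability as the algebraic connectivity tends to zero. Sensitivity limits for strings of systems are given in [6].

#### *Literature on robust stabilization*

Tannenbaum [7] and Khargonekar and Tannenbaum [8] treated an uncertain gain as a set of values that an analytic function must omit. The same idea yields the rate bound in [4]. Blondel [9] applied results on omitted values to simultaneous stabilization. We use this viewpoint throughout, together with a form of Bode's gain–phase relation [10]. Our protocol interlaces poles and zeros, as in Oustaloup's approximation of fractional-order operators [11].

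#### *Contributions*

All results concern local exponential convergence of the linear time-invariant protocols of Section 3, near a regular consensus, with inactive supply limits, as $n\to\infty$. Put
$$W=\tfrac14\ln^2 n+\tfrac12\ln n\,\ln\kappa .$$

1. Every protocol that works on all trees with capacities in $[1,n^\gamma]$, for fixed $\gamma>0$, has worst-case time constant $n^{\Omega(\log n)}$ (Theorem 5.3).
2. A protocol that treats all suppliers alike needs time constant $e^{(1-o(1))W}$ and $\Omega(W)$ states per supplier. This holds on a fixed comb with unknown loads and a common edge capacity in $[1,\kappa]$ (Theorem 6.3).
3. An explicit protocol of the latter kind has time constant at most $e^{(1+20\varepsilon)W}$ and $O(W/\varepsilon)$ states per supplier. It works on all trees with capacities in $[1,\kappa]$ (Theorem 7.2).

The closest work in subject is [1], which gives no convergence theorem for its controller. The closest in method is [4], where the problem separates into scalar loops with real gains. Here the relevant gains are complex, and in the first result the protocol is a transfer matrix that need not separate at all.

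## 2 Review of flow networks

#### *Notation*

We write $\ell=\ln n$, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for the imaginary unit. Asymptotic notation refers to $n\to\infty$. It may depend on the fixed parameters $\varepsilon$ and $\gamma$, and is uniform in everything else. Rational functions may take the value $\infty$.

#### *Flows*

A network is a tree whose vertices are $n\ge2$ *suppliers*, labelled $1,\dots,n$, and some *consumers* with fixed nonnegative loads. A supply vector $m\in\mathbb R^n_{>0}$ is *balanced* if its sum equals the total load. It then determines all edge flows by conservation.

The *loading* of an edge is its absolute flow divided by its capacity. An edge is *controllable* if there are suppliers on both sides of it. The cost $J(m)$ is the largest loading of a controllable edge.

#### *Maximum downstream flows*

Orient the controllable edges along their flows, discarding those with zero flow. The MDF $\phi_j$ of supplier $j$ is the largest loading on any directed path from $j$. An edge attaining it is a *maximum downstream edge* (MDE) of $j$. The main theorem of [1] states that $m$ minimizes $J$ if $\phi_1=\dots=\phi_n$.

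## 3 Problem formulation

The exact MDFs are available at every time step.

**Definition 3.1 (Protocol).** A *protocol* is a law
$$m(t)=m(0)-\sum_{p=1}^{t}K_p\,\phi(t-p),$$
where $K(z)=\sum_{p\ge1}K_pz^p$ is a real rational $n\times n$ matrix with $K\mathbf 1=0$ and $\mathbf 1^{\mathsf T}K=0$. It is an *averaging protocol* if
$$K(z)=k(z)\,(I-\mathbf 1\mathbf 1^{\mathsf T}/n).$$
The *order* of an averaging protocol is the degree of $k$, which is the number of states in each supplier's filter.

The two conditions on $K$ say that only differences of MDFs are used and that total supply is preserved. Weights may be signed or directed, and every link may have its own filter. Averaging protocols are exactly those invariant under relabelling the suppliers. The sampled form of the law in [1] is $k(z)=k_0z/(1-z)$.

**Definition 3.2 (Regular consensus).** A balanced $m^*$ is a *regular consensus* if:

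1. no controllable edge has zero flow;
2. all suppliers have the same MDF $\phi^*$, and each has exactly one MDE;
3. after these MDEs are deleted, exactly one component has no outgoing MDE.

**Definition 3.3 (Settling).** A protocol *settles at $m^*$ with time constant $\tau>0$* if there is a constant $\Gamma$ such that
$$\|m(t)-m^*\|+e^{t/\tau}\|\phi(t)-\phi^*\mathbf 1\|\le\Gamma\|m(0)-m^*\|$$
for all $t\ge0$ and all balanced $m(0)$ sufficiently close to $m^*$.

Both $\Gamma$ and the neighborhood may depend on the instance. Supply limits, if present, are assumed to hold strictly at $m^*$.

**Problem 3.4 (Fastest protocol).** Given $n$ and $\kappa\ge1$, how small can $\tau$ be if one protocol must settle with time constant $\tau$ at every regular consensus of every network with $n$ suppliers and capacities in $[1,\kappa]$?

## 4 Frequency-domain reformulation

At a regular consensus, partition the suppliers into *groups* according to their MDE. Group $a$ has $n_a$ members, and its MDE $e_a$ has capacity $c_a$.

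**Lemma 4.1 (Forest model).** *The groups form a rooted forest with the following property. For balanced $m$ near $m^*$, all members of group $a$ have the same MDF $\phi^*+y_a$, and*
$$(Ay)_a:=c_ay_a-\sum_{b\text{ child of }a}c_by_b=q_a,\qquad q_a:=\sum_{j\in a}(m_j-m_j^*).\tag{4.1}$$

*Proof.* Deleting the $r$ MDEs leaves $r+1$ components. By regularity, $r$ of them have exactly one outgoing MDE.

All MDEs have loading $\phi^*$, so by uniqueness the directed path from a supplier to its MDE contains no other MDE. Hence the suppliers in the component that $e_a$ leaves are exactly the members of $a$. The remaining component has no suppliers.

Call $b$ a child of $a$ if $e_b$ enters the component of $a$. This defines a forest because the network is a tree. Flow directions and MDEs persist near $m^*$, and (4.1) is conservation on the component of $a$. ∎

**Lemma 4.2 (Realization).** *Take any partition of the suppliers, any forest on its parts with at least two roots, and any $c_a\in[1,\kappa]$. These data arise from a regular consensus of a network with capacities in $[1,\kappa]$.*

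*Proof.* Choose a representative in each group, and attach the other members to it by edges carrying $1/(4n)$ towards it. From the representative of $a$, draw an edge $e_a$ with capacity $c_a$ and flow $c_a/2$ to a consumer.

The root groups share one consumer. Every other group has its own consumer, which also receives $1/(4n)$ along an edge from the representative of the parent group. All edges other than the $e_a$ have capacity $1$.

Conservation defines positive supplies and loads. The graph is a tree whose leaves are suppliers, so every edge is controllable. Each member of $a$ has MDF $1/2$ and unique MDE $e_a$. Only the shared consumer forms a component with no outgoing MDE. ∎

For a protocol $K$, define
$$\hat K_{ab}=\sum_{j\in a,\ l\in b}K_{jl},\qquad H(z)=A+\hat K(z).$$
The rows and columns of $\hat K$ sum to zero. While (4.1) holds, the series $Y(z)=\sum_t y(t)z^t$ satisfies
$$H(z)Y(z)=q(0)/(1-z).\tag{4.2}$$

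**Lemma 4.3 (Necessary condition).** *If a protocol settles with time constant $\tau$, then $H^{-1}$ is holomorphic on $|z|<e^{1/\tau}$, and its determinant vanishes at $z=1$. If the protocol also settles with time constant $\tau$ at a second regular consensus with the same groups and matrix $H'$, then $\det H'/\det H$ is holomorphic and zero-free on this disc.*

*Proof.* By (4.2), for every $q\perp\mathbf 1$ the function $H^{-1}q$ is holomorphic on the disc and vanishes at $1$. Moreover, $H^{-1}A\mathbf 1=\mathbf 1$, and $\mathbf 1^{\mathsf T}A\mathbf 1=\sum_{a\text{ root}}c_a>0$. Since $A\mathbf 1$ and $\mathbf 1^\perp$ span the space, the first claim follows.

The matrix $H'-H$ is constant, so $\det H'/\det H=\det(I+H^{-1}(H'-H))$ is holomorphic. By symmetry, so is its reciprocal. ∎

For an averaging protocol, $\hat K=kQ$, where $Q=\operatorname{diag}(\nu)-\nu\nu^{\mathsf T}/n$ and $\nu=(n_a)$. We call the roots of $\chi(\zeta)=\det(A+\zeta Q)$ the *forbidden gains*. Put
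$$w_a=\frac1{1+\zeta n_a/c_a},\qquad \Pi_a=\prod_{b\succeq a}w_b,\qquad F(\zeta)=\sum_an_a\Pi_a,$$
where $b\succeq a$ means that $b$ is $a$ or an ancestor of $a$.

**Lemma 4.4 (Averaging protocols).**

1. *We have $\chi(\zeta)=\frac1nF(\zeta)\prod_a(c_a+n_a\zeta)$.*
2. *If the protocol settles with time constant $\tau$, then $k(1)=\infty$ and $k$ omits the forbidden gains on $|z|<e^{1/\tau}$.*
3. *If $k(1)=\infty$ and $k$ omits the forbidden gains on $|z|<R$, where $R>e^{1/\tau}$, then the protocol settles with time constant $\tau$.*

*Proof.* The matrix $B=A+\zeta\operatorname{diag}(\nu)$ is triangular in a suitable order, and $\zeta\nu^{\mathsf T}=\mathbf 1^{\mathsf T}(B-A)$. Therefore
$$\chi=(1-\zeta\nu^{\mathsf T}B^{-1}\nu/n)\det B=\tfrac1n\,\mathbf 1^{\mathsf T}AB^{-1}\nu\,\prod_a(c_a+n_a\zeta).$$
The numbers $f_a=c_a(B^{-1}\nu)_a$ satisfy $f_a=w_a(n_a+\sum_{b\text{ child of }a}f_b)$. Thus $\mathbf 1^{\mathsf T}AB^{-1}\nu=\sum_{a\text{ root}}f_a=F$, which proves (1). Part (2) follows from Lemma 4.3.

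For (3), note that $\zeta F\to\sum_{a\text{ root}}c_a$ as $\zeta\to\infty$. So $\chi$ has degree $r-1$, where $r$ is the number of groups. By Cramer's rule, $G(\zeta)=(A+\zeta Q)^{-1}$ is holomorphic on the Riemann sphere minus the forbidden gains.

Every $q\perp\mathbf 1$ has the form $Qv$, so $\zeta Gq=v-GAv$ is holomorphic there too. In particular, $G(\infty)q=0$. Hence both $Y=G(k)q/(1-z)$ and $(1-z)kY$ are holomorphic on $|z|<R$.

In the linear model, $y(t)$ and $m(t)-m(t-1)$ are therefore bounded by a constant times $e^{-t/\tau}\|q\|$. For small initial deviations, the trajectory stays in the region where (4.1) holds. ∎

**Remark 4.5 (A known forest).** If the groups and $A$ are known, the choice $\hat K=\frac z{1-z}\big(A-A\mathbf 1\mathbf 1^{\mathsf T}A/\mathbf 1^{\mathsf T}A\mathbf 1\big)$ restores consensus in one step. The bounds below measure the cost of serving many forests with one protocol.

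## 5 Lower bound for arbitrary protocols

Fix $\gamma>0$ and $\varepsilon\in(0,1/10)$, and let $\kappa=n^\gamma$. Suppose that $K$ meets the requirement of Problem 3.4 with time constant $\tau$. Set
$$N=\lfloor n^{\min\{1,\gamma/2\}}\rfloor-1,\qquad \lambda=\ln N,\qquad X=\kappa N^{-1-\varepsilon},$$
$$\theta=(1+\varepsilon)\pi/\lambda,\qquad \omega=(1-\varepsilon)\pi/2 .$$
Then $N<n$ and $N^2\le\kappa\le N^{O(1)}$.

With $R=e^{1/\tau}$, we regard $K$ as a function of $s=\log\frac{R+z}{R-z}$, which ranges over the strip $|\operatorname{Im}s|<\pi/2$. The points $z=0$ and $z=1$ become $s=0$ and $s=L$, where
$$L=\ln\frac{R+1}{R-1}\le\ln(1+2\tau).\tag{5.1}$$
We will derive a contradiction, for large $n$, from
$$L\le(1-5\varepsilon)\tfrac\lambda2\ln(\kappa/N).\tag{5.2}$$

Call $\psi$ a *slit function* if it is holomorphic on the strip, is real on the real axis, and omits $(-\infty,0]$. Such a function is positive on the real axis and satisfies $|\operatorname{Im}\log\psi|<\pi$. The gradient estimate for bounded harmonic functions then gives
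$$|(\log\psi)'(s)|=O(1)\qquad(|\operatorname{Im}s|\le\omega).\tag{5.3}$$

The first lemma finds many suppliers with the same gain and too much phase.

**Lemma 5.1 (Common phase).** *Under (5.2), there are a set $V\subseteq\{1,\dots,N\}$ of size $\Omega(N/\lambda^9)$, a point $s^*$ with $\sigma^*:=\operatorname{Re}s^*\ge0$ and $0\le\operatorname{Im}s^*\le\omega$, and a number $x$ with $1\le x=O(X)$, such that for all $j\in V$:*

1. *$K_{jj}(s^*)=xe^{\mathrm i\theta}(1+O(\lambda^{-2}))$;*
2. *$|K_{jj}|\le X$ on $[0,\sigma^*]$;*
3. *$|K_{jj}|=O(x)$ on the vertical segment $[\sigma^*,s^*]$.*

*Proof.* Make $\{j\}$ and its complement two root groups, both with capacity $c\in[1,\kappa]$. Then $\det H=c(c+2K_{jj})$. By Lemmas 4.2 and 4.3, $K_{jj}$ omits $[-\kappa/2,-1/2]$ and has a pole at $L$. Hence
$$\psi_j=\frac{1+2K_{jj}}{1+2K_{jj}/\kappa}$$
is a slit function, and $g_j=\log\psi_j$ satisfies $g_j(0)=0$ and $g_j(L)=\ln\kappa$.

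Let $\sigma_j''$ be the first positive point where $g_j=\ln X$. Let $\sigma_j'$ be the last earlier point where $g_j=\varepsilon\lambda$. Cauchy's theorem on a rectangle, followed by (5.3), gives
$$\begin{aligned}\int_{\sigma_j'}^{\sigma_j''}\operatorname{Im}g_j(\sigma+\mathrm i\omega)\,d\sigma&=\int_0^\omega\operatorname{Re}\big[g_j(\sigma_j''+\mathrm iv)-g_j(\sigma_j'+\mathrm iv)\big]\,dv\\&\ge\omega(1-2\varepsilon)\ln(\kappa/N)-O(1).\end{aligned}$$
By (5.2), this exceeds $\theta L$. Since $g_j$ is real on the real axis, the rectangle contains a point $s_j$ with $\operatorname{Im}g_j(s_j)=\theta$. By (5.3),
$$\varepsilon\lambda-O(1)\le\operatorname{Re}g_j(s_j)\le\ln X+O(1).$$

The triples $(\operatorname{Re}s_j,\operatorname{Im}s_j,\operatorname{Re}g_j(s_j))$, $j\le N$, lie in a box covered by $O(\lambda^9)$ cubes of side $\lambda^{-2}$. Let $V$ index the most populated cube. Choose $j^*\in V$ with $\operatorname{Re}s_{j^*}$ least, and put $s^*=s_{j^*}$ and $x=|\psi_{j^*}(s^*)|/2$.

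For $j\in V$, (5.3) gives $\psi_j(s^*)=2xe^{\mathrm i\theta}(1+O(\lambda^{-2}))$ and $|\psi_j|=O(x)$ on $[\sigma^*,s^*]$. Also $0<\psi_j\le X$ on $[0,\sigma^*]$, because $\sigma^*\le\sigma_j''$. All three claims now follow from
$$K_{jj}=\frac{\psi_j-1}{2(1-\psi_j/\kappa)}.\qquad∎$$

Next, we show that stability also bounds the interactions among these suppliers.

**Lemma 5.2 (Column sums).** *In the setting of Lemma 5.1, $\sum_{l\in V}|K_{lj}(s^*)|=O(x)$ for every $j\in V$.*

*Proof.* Put
$$\mathcal N(s)=1+\max_{j\in V}\sum_{l\in V}|K_{lj}(s)|,\qquad \mathcal D(s)=1+\max_{j\in V}|K_{jj}(s)|.$$
These are continuous with values in $[1,\infty]$. Call $s$ *tame* if $\mathcal N(s)\le XN^{\varepsilon/2}$.

Take $j\in V$ and a nonempty $P\subseteq V\setminus\{j\}$. Let $P'$ contain all suppliers outside $P\cup\{j\}$; it is nonempty because $N<n$. For either ordering $(a,b)$ of $P,P'$, consider the forest with roots $\{j\}$ and $b$, in which $a$ is a child of $\{j\}$. Give $\{j\}$ capacity $c$ and the other two groups capacity $\kappa$. Denote its matrix by $H_c$.

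Since $\det H_c$ is affine in $c$, Lemma 4.3, applied for all $c\in[1,\kappa]$, shows that
$$\psi_{j,b}=\kappa\det H_1/\det H_\kappa$$
is a slit function.

At a tame point, all entries of $\hat K$ are $O(N\mathcal N)=o(\kappa)$, and those in column $j$ are $O(\mathcal N)$. For entries involving $P'$, this follows from the zero row and column sums. Thus
$$\frac{\det H_c}{\kappa^2}=\det\begin{pmatrix}c+K_{jj}&-1+o(1)&o(1)\\ \hat K_{aj}&1+o(1)&o(1)\\ \hat K_{bj}&o(1)&1+o(1)\end{pmatrix}=c-\hat K_{bj}+o(c+\mathcal N).$$
Consequently,
$$\psi_{j,b}=1-\hat K_{bj}+o(\mathcal N),\qquad \psi_{j,P}+\psi_{j,P'}=2+K_{jj}+o(\mathcal N).\tag{5.4}$$

Let $\Psi(s)$ be the largest modulus of all these slit functions. Any complex numbers $\xi_l$ satisfy $\sum_l|\xi_l|\le4\max_P|\sum_{l\in P}\xi_l|$. So (5.4) gives
$$\mathcal N=O(\mathcal D+\Psi)\quad\text{at tame points}.\tag{5.5}$$
At real tame points the slit functions are positive, so (5.4) also gives $\Psi\le2\mathcal D+o(\mathcal N)$. There we obtain $\mathcal N+\Psi=O(\mathcal D)$.

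Now $\mathcal N(0)=1$, and $\mathcal D=O(X)$ on $[0,\sigma^*]$. Hence $\mathcal N$ never reaches $XN^{\varepsilon/2}$ on this segment. It follows that $\sigma^*$ is tame and $\Psi(\sigma^*)=O(x)$.

By (5.3) and Lemma 5.1, $\mathcal D+\Psi=O(x)$ on $[\sigma^*,s^*]$. By (5.5), $\mathcal N$ cannot reach the threshold on this segment either. Therefore $\mathcal N(s^*)=O(x)$. ∎

**Theorem 5.3 (Quasi-polynomial lower bound).** *Fix $\gamma>0$. Suppose that a protocol settles with time constant $\tau$ at every regular consensus of every network with $n$ suppliers and capacities in $[1,n^\gamma]$. Then*
$$\ln\tau\ge(\alpha(\gamma)-o(1))\ln^2n,\qquad \alpha(\gamma)=\begin{cases}\gamma^2/8,&\gamma\le2,\\(\gamma-1)/2,&\gamma\ge2.\end{cases}$$

*Proof.* Assume (5.2). We construct a forest for which $H(s^*)$ is finite and singular, contradicting Lemma 4.3.

*Choice of groups.* Put $\zeta=xe^{\mathrm i\theta}$, $h=\lceil\lambda^3\rceil$, $\beta=\lfloor N^{1-\varepsilon/4}\rfloor$ and $\delta=\lambda^{16}/N$. Choose disjoint groups in $V$ uniformly at random: singletons numbered $1,\dots,h$, and a group $h+1$ of size $\beta$. All other suppliers form group $0$. Let $M$ be the block of $\hat K(s^*)$ indexed by $1,\dots,h+1$.

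By Lemma 5.2, a random off-diagonal entry of $K(s^*)$ within $V$ has expected modulus $O(x\lambda^9/N)$. Apply Markov's inequality to three sums of off-diagonal moduli: among the singletons, between the singletons and group $h+1$, and within group $h+1$. For some choice of groups, each sum is at most four times its expectation. Then, for distinct $a,b\le h$,
$$M_{aa}=\zeta(1+O(\lambda^{-2})),\qquad|M_{ab}|\le\delta x,$$
$$|M_{a,h+1}|,\ |M_{h+1,a}|\le\delta\beta x,\qquad M_{h+1,h+1}=\beta\zeta(1+o(1)).$$

*The chain.* Make $0$ and $1$ the roots, and make $a+1$ a child of $a$ for $1\le a\le h$. Set
$$c_1=\dots=c_h=hx/\mu,\qquad c_{h+1}=\kappa,\qquad 1\le\mu\le(1-\varepsilon/2)\lambda .$$
These capacities lie in $[1,\kappa]$. We will choose $\mu$ and $c_0$.

We seek a null vector $y$ of $H(s^*)$ with $y_0=1$. Write $f_a=c_ay_a$ and $f_{h+2}=0$. Rows $1,\dots,h+1$ read
$$f_a-f_{a+1}+\sum_{b=1}^{h+1}M_{ab}f_b/c_b=\sum_{b=1}^{h+1}M_{ab}.\tag{5.6}$$
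The sum of all rows, including row $0$, reads $c_0+f_1=0$.

Let $w=(1+\mu e^{\mathrm i\theta}/h)^{-1}$. Then $|w|\le1$ and $|w|^{-h}\le e^\mu\le N^{1-\varepsilon/2}$. The substitution $f_a=\beta\zeta w^{h+1-a}\xi_a$ turns (5.6) into
$$\xi_a-\xi_{a+1}=O(e^\mu/\beta)+(E\xi)_a\quad(a\le h),\qquad \xi_{h+1}=1+o(1)+(E\xi)_{h+1}.$$
For $a\le h$ and $b\ne a$, the entries of $E$ satisfy
$$|E_{aa}|=O\Big(\frac1{\lambda h}\Big),\quad|E_{ab}|\le\delta e^\mu,\quad|E_{h+1,a}|\le\delta\beta,\quad|E_{h+1,h+1}|\le\frac{2\beta x}\kappa .$$
The sum of the moduli of all entries of $E$ is therefore $o(1)$, and so is $he^\mu/\beta$.

Summing the equations from $a$ to $h+1$ gives $\xi=\mathbf 1+o(1)+E'\xi$, with $\|E'\|_\infty=o(1)$. So (5.6) has a unique solution, which is continuous in $\mu$. Uniformly in $\mu$,
$$f_1=\beta\zeta w^h(1+o(1))=\beta x\exp\big(-\mu e^{\mathrm i\theta}+o(1)\big).$$

*Closing the loop.* As $\mu$ crosses its interval, a continuous argument of $f_1$ moves from $o(1)$ to
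$$-(1-\varepsilon/2)(1+\varepsilon)\pi+o(1)<-\pi .$$
Thus $f_1$ is real and negative for some $\mu$. Moreover,
$$1\le\beta xe^{-\mu}/2\le|f_1|\le2\beta x\le\kappa .$$
Taking $c_0=-f_1$ gives the null vector, and Lemma 4.2 realizes the forest.

Hence (5.2) fails for large $n$. Since $\frac\lambda2\ln(\kappa/N)=(\alpha(\gamma)+o(1))\ell^2$ and $\varepsilon$ is arbitrary, (5.1) completes the proof. ∎

## 6 Sharp lower bounds for averaging protocols

The *comb* consists of a path of consumers $v_1,u_1,v_2,\dots,u_{n-1},v_n$, with supplier $j$ attached to $v_j$. Let $Z_n$ be the set of forbidden gains of all regular consensus states of the unit-capacity comb, over all loads. Multiplying all capacities and flows by $c$ multiplies the forbidden gains by $c$. Fix $\varepsilon\in(0,1/4]$.

**Lemma 6.1 (Closely spaced forbidden rays).** *Let $n^{\varepsilon-1}\le x\le n^{-\varepsilon}$ and $\lambda=\ln(nx)$. There is a set of unit complex numbers, with angular gaps at most $2\pi/(\lambda-1)$, that has the following property. For every $e$ in the set and every real $x'$ with $|x'/x-1|\le\lambda^{-1/2}$, the point $x'e$ is within $o(x/\lambda)$ of $Z_n$.*

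*Proof.* Write $n=n'+2h+n''$ with positive integers $n',h,n''$. Call the first $n'$ and last $n''$ suppliers *single*, and split the others into $h$ consecutive pairs. In units of $1/10$, let single suppliers produce $6$ and paired suppliers produce $5$. Prescribe the following signed flows.

| Supplier $j<n$ | $v_j\to u_j$ | $u_j\to v_{j+1}$ |
|---|---|---|
| single | 1 | −1 |
| first of a pair | 3 | 2 |
| second of a pair | 6 | −1 |

Conservation gives positive loads, and the state is a regular consensus with $\phi^*=0.6$. The MDE of a single supplier is its own edge. The members of a pair share the next path edge of flow $6$.

The first $n'$ suppliers are children of the first pair, and each pair is a child of the next. The last pair and the last $n''$ suppliers are roots. With $w=1/(1+2\zeta)$, this gives
$$F(\zeta)=\frac{n''+n'w^h}{1+\zeta}+\frac{1-w^h}\zeta .$$
So $Z_n$ contains every solution with $0<|\zeta|<1/2$ of
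$$(1+2\zeta)^h=\frac{1-(n'-1)\zeta}{1+(n''+1)\zeta}.\tag{6.1}$$

Take the directions $\pm e^{\mathrm i\theta}$ for which
$$|\theta|<\pi/2,\qquad\cos\theta\ge\lambda^{-2},\qquad\lambda\tan\theta-\theta\in\pi+2\pi\mathbb Z .$$
The derivative of $\lambda\tan\theta-\theta$ is at least $\lambda-1$. There are admissible angles of both signs with $\cos\theta\le1/\lambda$, so the gaps across the imaginary axis are at most $\pi/\lambda$. This proves the claim about gaps.

Given such a direction, put $h=\lceil\lambda/(2x'\cos\theta)\rceil$. Then $h=o(n)$ and $hx^2=o(1)$. Choose $n''=1$ for the sign $+$, and $n'=1$ for the sign $-$.

Substitute $\zeta=\pm(x'e^{\mathrm i\theta}+\xi/(2h))$, with $|\xi|\le1$, and raise (6.1) to the power $\pm1$. The equation becomes
$$\exp(\lambda+\mathrm i\lambda\tan\theta+\xi+o(1))=-e^{\lambda+\mathrm i\theta}(1+o(1)).$$
This is $e^\xi=1+o(1)$, with an error that is holomorphic and uniform in $\xi$. Rouché's theorem gives a solution $\xi=o(1)$. Since $1/(2h)\le x'/\lambda$, the lemma follows. ∎

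**Lemma 6.2 (Derivative bound).** *Let $n$ be large, and let $g$ be meromorphic on the unit disc and omit $Z_n$. If $x=|g(0)|\in[n^{\varepsilon-1},n^{-\varepsilon}]$, then*
$$|g'(0)|\le(4+\varepsilon)\,x/\ln(nx).$$

*Proof.* Otherwise, take counterexamples $g_n$ along a sequence $n\to\infty$. Put $\eta_n=\lambda(g_n/g_n(0)-1)$, where $\lambda=\ln(n|g_n(0)|)$.

Apply Lemma 6.1 to the two directions adjacent to $\arg g_n(0)$, and pass to a subsequence. We obtain two horizontal lines, at most $2\pi$ apart and with $0$ weakly between them, every point of which is a limit of values omitted by $\eta_n$.

In particular, the $\eta_n$ omit three values converging to distinct limits. By Montel's theorem, a subsequence converges to a meromorphic function $\eta$ with $\eta(0)=0$ and $|\eta'(0)|\ge4+\varepsilon$.

By Hurwitz's theorem, $\eta$ omits both lines. It has no poles, since it would take all large values near one. So it maps the disc into a strip of width at most $2\pi$. The Schwarz lemma then gives $|\eta'(0)|\le4$, a contradiction. ∎

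**Theorem 6.3 (Time and memory on the comb).** *Let $\kappa\ge1$. Suppose that an averaging protocol of order $d$ settles with time constant $\tau$ at every regular consensus of the comb, for all loads and every common edge capacity $c\in[1,\kappa]$. Then $\ln\tau\ge(1-o(1))W$, and $d\ge W/800$ for large $n$.*

*Proof.* Let $R=e^{1/\tau}$ and $u(z)=\ln(n|k(z)|)$. Since $k(0)=0$ and $k(1)=\infty$, there is an interval $I\subset(0,1)$ on which $u$ travels from $\varepsilon\ell$ to $(1-\varepsilon)\ell+\ln\kappa$ and stays between these values.

For $z\in I$, put $c=\max\{1,n^\varepsilon|k(z)|\}\le\kappa$. By Lemma 4.4, $k/c$ omits $Z_n$ on the disc of radius $R$. Compose it with a conformal map from the unit disc that sends $0$ to $z$. Lemma 6.2 gives
$$\min\{u(z),(1-\varepsilon)\ell\}\,\left|\frac{k'(z)}{k(z)}\right|\le\frac{(4+\varepsilon)R}{R^2-z^2}.\tag{6.2}$$

*Time.* Integrating over $I$ yields
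$$(1-2\varepsilon)\,2W\le\frac{4+\varepsilon}2\ln\frac{R+1}{R-1}\le\frac{4+\varepsilon}2\ln(1+2\tau).$$
As $\varepsilon$ is arbitrary, the first claim follows.

*Memory.* Take $\varepsilon=1/4$, and put $G(s)=-sk'(1-s)/k(1-s)$ and $I'=\{\ln(1-z):z\in I\}$. By (6.2) and the definition of $I$,
$$|G(e^\sigma)|\le\frac{17}\ell\quad(\sigma\in I'),\qquad\int_{I'}|G(e^\sigma)|\,d\sigma\ge\frac\ell2+\ln\kappa=\frac{2W}\ell.\tag{6.3}$$

The function $G$ has at most $4d$ zeros and poles $a$ in $\mathbb C\setminus\{0\}$, counted with multiplicity. Call $\sigma$ *clear* if
$$\sum_ae^{-|\sigma-\ln|a||}\le1/10 .$$
This sum has integral at most $8d$, so the points that are not clear have measure at most $80d$. The sum is convex on each interval cut out by the numbers $\ln|a|$, so the clear points form at most $4d+1$ intervals.

Now $sG'/G$ is an integer plus a sum of terms $\pm s/(s-a)$. For clear $\sigma$, it is therefore within $1/9$ of a single integer $p$ on the whole circle $|s|=e^\sigma$.

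We claim that $p\ne0$ when $\sigma\in I'$. If $p=0$, then on the circle
$$|G(s)/G(e^\sigma)-1|\le e^{\pi/9}-1<1/2 .$$
By (6.3), the mean of $G$ over the circle would have modulus strictly between $0$ and $1$. But this mean is the winding number of $k(1-s)$, which is an integer.

Consequently, on each clear interval within $I'$, the derivative of $\ln|G(e^\sigma)|$ has constant sign and modulus at least $8/9$. Each such interval contributes at most $2\cdot17/\ell$ to the integral in (6.3). Hence
$$2W\le17\big(80d+2(4d+1)\big)\le1530\,d.\qquad∎$$

## 7 A matching protocol

We first find a region, joining $0$ to $\infty$, that contains no forbidden gain of any tree. Fix $\varepsilon\in(0,1/10)$, and define
$$U=(1+2\varepsilon)\ell+\ln\kappa,\qquad\Lambda(u)=\varepsilon\ell+\max\big\{0,\min\{u,\ \ell,\ (U-u)/\varepsilon\}\big\}.$$

**Lemma 7.1 (Admissible gains).** *Let $n$ be large, and consider any regular consensus with capacities in $[1,\kappa]$. A number $\zeta$ of modulus $x$ is not forbidden if any of the following holds:*

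1. *$x\le2n^{-2}$;*
2. *$x\ge\kappa n^2/2$;*
3. *$|\arg\zeta|\le\pi/\Lambda(\ln(nx))$.*

*Proof.* In each case all factors $c_a+n_a\zeta$ are nonzero, so it suffices to show that $F(\zeta)\ne0$. In case (1), every $\Pi_a$ is $1+O(1/n)$. In case (2), every $w_a$ is $O(n^{-2})$, so $\zeta F=\sum_{a\text{ root}}c_a(1+O(1/n))$.

In case (3), put $u=\ln(nx)$ and $\theta=\pi/\Lambda(u)$. By conjugation, assume that $0\le\arg\zeta\le\theta$. The number
$$\log(1/w_a)=\int_0^{n_a/c_a}\frac{\zeta\,dv}{1+v\zeta}$$
has both its argument and its imaginary part in $[0,\theta]$. Thus each factor $w_a$ adds a phase lag $\varphi\in[0,\theta]$ and has modulus at most $e^{-\varphi\cot\theta}$.

Call $a$ *late* if the total lag of $\Pi_a$ exceeds $\pi-2\theta$, and *early* otherwise. Let $S_{\rm late}$ and $S_{\rm early}$ be the corresponding sums of $n_a|\Pi_a|$. Then
$$\operatorname{Re}\big(e^{\mathrm i(\pi/2-\theta)}F\big)\ge S_{\rm early}\sin\theta-S_{\rm late}.\tag{7.1}$$
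We may assume that a late group exists. Let $\bar w\le1$ be the largest $|w_a|$ over the roots. Roots are early, so
$$S_{\rm early}\ge\bar w,\qquad S_{\rm late}\le n\bar w\,e^{-(\pi-3\theta)\cot\theta}=O(n\bar w\,e^{-\Lambda(u)}).$$

On a path from a root to a late group, the last early group $a$ has lag in $(\pi-3\theta,\pi-2\theta]$. Telescoping along this path gives
$$1\le|1-\Pi_a|=\Big|\sum_{b\succeq a}\frac{\zeta n_b}{c_b}\Pi_b\Big|\le xS_{\rm early}.$$
Therefore $S_{\rm late}/S_{\rm early}=O(e^{\min\{u,\ell\}-\Lambda(u)})$. If $u\le U-\varepsilon\ell$, this is $O(n^{-\varepsilon})$.

If $u>U-\varepsilon\ell$, then $x\ge\kappa n^\varepsilon$, so every $|w_b|\le n^{-\varepsilon}$. A late product has at least $(\pi-3\theta)/\theta\ge2/\varepsilon$ factors besides that of its root. Hence $S_{\rm late}/S_{\rm early}\le1/n$.

Since $\sin\theta\ge1/\ell$, the right side of (7.1) is positive in both cases. ∎

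To construct the filter, let $\Delta=\varepsilon/\ell$ and $D=\lceil(4\ell+\ln\kappa)/\Delta\rceil$. Define
$$u_j=-\ell+j\Delta,\qquad\sigma_0=\ell,\qquad\sigma_{j+1}=\sigma_j+\tfrac12e^{2\varepsilon}\Delta\,\Lambda(u_j).$$
The increments of $\sigma_j$ lie in $[\varepsilon^2/2,\varepsilon]$. Put $S=e^{\sigma_D+\ell}$, $R=\frac{S+1}{S-1}$ and $s=\frac{R+z}{R-z}$. The protocol is
$$k(z)=g(s)\,\frac{s-1}{s+1}\,\frac{S+s}{S-s},\qquad g(s)=\frac1{n^2}\prod_{j=0}^{D-1}\frac{1+se^{\Delta-\sigma_j}}{1+se^{-\sigma_j}}.\tag{7.2}$$

**Theorem 7.2 (Attainment).** *For large $n$ and every $\kappa\ge1$, the averaging protocol (7.2) has order at most $17W/\varepsilon$. It settles at every regular consensus of every network with $n$ suppliers and capacities in $[1,\kappa]$, with time constant $S\le e^{(1+20\varepsilon)W}$.*

*Proof.* The function $k$ is real rational, of degree at most $D+2\le17W/\varepsilon$. It satisfies $k(0)=0$ and $k(1)=\infty$, and $R>e^{1/S}$. The disc $|z|<R$ corresponds to $\operatorname{Re}s>0$. By Lemma 4.4, it suffices to show that every finite value of $k$ there satisfies a condition of Lemma 7.1.

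The logarithm of the $j$th factor of $g$ is $\int_0^\Delta\frac{\xi}{1+\xi}\,dv$, where $\xi=se^{v-\sigma_j}$. For $\operatorname{Re}\xi>0$,
$$\Big|\frac\xi{1+\xi}\Big|\le|\xi|,\qquad\Big|\frac\xi{1+\xi}-1\Big|\le\frac1{|\xi|},\qquad\Big|\operatorname{Im}\frac\xi{1+\xi}\Big|\le\frac1{2\cosh\ln|\xi|}.$$
Let $\sigma=\ln|s|$, and let $p$ count the indices $j<D$ with $\sigma_j\le\sigma$. These inequalities give
$$\ln(n|g|)=u_p+o(1),\qquad|\arg g|\le\sum_{j<D}\frac{\Delta e^\Delta}{2\cosh(\sigma-\sigma_j)}.$$

Terms with $|\sigma-\sigma_j|>\sqrt\ell$ contribute $o(1/\ell)$ to the sum. For the other terms, $u_j=u_p+o(1)$, so
$$\Delta=(2e^{-2\varepsilon}+o(1))\,\frac{\sigma_{j+1}-\sigma_j}{\Lambda(u_p)}.$$
The function $1/(2\cosh\sigma)$ has integral $\pi/2$ and changes by a factor of at most $e^\varepsilon$ over one increment. Hence
$$|\arg g|\le(e^{-\varepsilon}+o(1))\,\pi/\Lambda(u_p).$$

There are now three cases.

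- If $\sigma_0\le\sigma\le\sigma_D$, the two extra factors in (7.2) are $1+O(1/n)$. So $k$ satisfies condition (3).
- If $\sigma<\sigma_0$, then $p=0$. The first extra factor has modulus at most $1$, and the second is $1+O(1/n)$. So $|k|\le2n^{-2}$.
- If $\sigma>\sigma_D$, then $p=D$. The first extra factor is $1+O(1/n)$, and the second has modulus at least $1$. So $|k|\ge\kappa n^2/2$.

This proves settling. Finally, direct integration gives $\int_{u_0}^{u_D}\Lambda\le2W(1+12\varepsilon)$. Therefore
$$\ln S=2\ell+\tfrac12e^{2\varepsilon}(1+o(1))\int_{u_0}^{u_D}\Lambda(u)\,du\le(1+20\varepsilon)W.\qquad∎$$

Combining Theorems 5.3, 6.3 and 7.2, and letting $\varepsilon$ be arbitrarily small, gives the following.

**Corollary 7.3 (Optimal time and memory).** *For $\kappa=n^\gamma$ with $\gamma>0$ fixed, the infimal time constant in Problem 3.4 is $n^{\Theta(\log n)}$. Among averaging protocols, uniformly in $\kappa\ge1$, it is*
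$$e^{(1+o(1))W}=(\kappa\sqrt n)^{(1/2+o(1))\ln n}.$$
*The least order of an averaging protocol that achieves some finite time constant in Problem 3.4 is $\Theta(\ln n\,\ln(n\kappa))$.*

## 8 Application to microgrids

In the lossless droop-controlled microgrid of [1], the steady-state line flows are those of a flow network with $m_j=P_j-\omega D_j$. Here $P_j$ is a power set point, $D_j$ is a droop coefficient, and the frequency deviation $\omega$ is proportional to the total power mismatch.

A protocol acting on the set points preserves their sum. It therefore leaves $\omega$ unchanged, and changes in $P$ equal changes in $m$. Our results thus apply whenever the grid and the MDF estimator are modelled as reaching steady state between updates.

In this model, Theorem 6.3 rules out every averaging controller of bounded order on large combs. This includes the sampled, unsaturated law of [1] and its PI, PID and momentum variants. Whatever the tuning, there are loads for which a regular consensus is not exponentially stable. This asymptotic conclusion does not conflict with the simulations of a small benchmark in [1].

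## 9 Conclusion

Agreement of the maximum downstream flows certifies optimality, but a fixed linear protocol can be very slow to restore it. Near a regular consensus, with capacities in a polynomial range, the optimal worst-case time constant is quasi-polynomial in the number of suppliers. For averaging protocols, we found the leading constant in its logarithm and the order of the required memory, for every capacity range.

#### *Extension to other controllers*

For arbitrary protocols, the coefficient of $\ln^2n$ in $\ln\tau$ lies between $\alpha(\gamma)$ and $\gamma/2+1/4$. Its value remains open, as does the case of bounded capacity ratios. Theorem 5.3 also leaves open what a non-averaging protocol designed for one known tree can achieve.

Our lower bounds do not cover adaptive or time-varying controllers, or feedback of the common level of the MDFs. Remark 4.5 suggests that a faster design should identify the forest of bottlenecks. Finally, Theorem 7.2 is local, and we make no claim about large disturbances or saturated suppliers.
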